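# A Sard-Type Theorem for Borwein Proper Efficient Solutions of Lipschitz Multiobjective Problems with Vanishing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Borwein proper efficient solution of a problem with vanishing constraints need not be strictly strongly stationary, even for linear data. We determine how large this failure can be when the bounds in the vanishing constraints are generic. The $p$ objectives and the constraint functions are only assumed to be locally Lipschitz on a separable Banach space. For almost every vector of bounds, we prove two statements about the local proper efficient solutions that satisfy an error bound qualification on the constraints. First, each of them has a multiplier with positive objective weights that violates at most $p-1$ of the biactive sign conditions. Second, for $1\le k\le p-1$, those at which at least $k$ violations are unavoidable have their objective values in a set of $\sigma$-finite $(p-1-k)$-dimensional Hausdorff measure. Both bounds are attained. If an error bound is assumed only for the controlling constraints, strictly strong stationarity still holds outside a set of values of zero $(p-1)$-dimensional measure. A combinatorial counting lemma replaces Sard's theorem, which fails in this setting.

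**Keywords:** Borwein proper efficient solution; vanishing constraints; strong stationarity; genericity; Hausdorff measure; Clarke subdifferential

**MSC:** 90C46; 90C29; 90C31

## 1. Introduction

Proper efficiency, in the sense of Borwein [1] and its variants, excludes Pareto solutions with unbounded trade-offs. Its natural dual counterpart is a multiplier rule in which every objective has a positive weight. We study such rules for the multiobjective mathematical program with vanishing constraints

$$
\text{MMPVC}(b):\qquad
\begin{aligned}
\min\ & f(x)=(f_1(x),\dots,f_p(x))\\
\text{s.t. }\ & h_i(x)\ge 0,\quad h_i(x)\,(g_i(x)-b_i)\le 0,\qquad i\in I.
\end{aligned}
$$

Here $I=\{1,\dots,m\}$, $b\in\mathbb R^m$, and all functions are locally Lipschitz on a separable Banach space $X$. In topology optimization, the controlling function $h_i$ is the thickness of a bar and $b_i$ is its stress limit.

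Achtziger and Kanzow [2] introduced vanishing constraints. Stationary conditions were developed in [3] for smooth problems, in [4] for Lipschitz problems, and in [5] for several Lipschitz objectives. Huang and Zhu [6] considered Borwein proper efficient solutions and the *strictly strong stationary condition*, which is strong stationarity with positive objective weights. They showed that it is sufficient for local proper efficiency under convexity assumptions. For necessity they used, among other hypotheses, the $\varepsilon$ proper Abadie data qualification ($\varepsilon$-PADQ). This condition couples the objectives with the constraints and is hard to verify.

Linear independence of the constraint gradients cannot replace it, as Examples 1 and 2 below show. The weakest constraint qualifications for smooth multiobjective problems are studied in [7,8]. We ask a different question: *how often does strictly strong stationarity fail, and by how much?*

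For smooth scalar problems, such questions are answered by the genericity of linear independence [9–11]. Genericity theorems are also known for semi-algebraic or definable data [12–14] and for continuous selections of smooth families [15]. They rest on Sard's theorem or on stratification. However, Sard's theorem fails for $C^1$ functions on the plane [16] and for $C^\infty$ functions on a Hilbert space [17]. For general Lipschitz data, the closest result that we know is Clarke's theorem that scalar inequality constrained problems are calm for almost every right-hand side ([18], Section 6.4). It yields multipliers, but it does not address the signs at biactive vanishing constraints or the whole of a Pareto front.

We measure the failure by the *defect*, which is the least number of biactive sign conditions that must be dropped. An earlier condition that imposes the strong signs on only part of the biactive set is Gfrerer's strong M-stationarity for smooth complementarity constraints [19].

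Our main result, Theorem 1, concerns the local Borwein proper efficient solutions that satisfy an error bound qualification. This qualification involves neither the objectives nor the biactive functions $g_i$. For almost every $b$:

- **every** such solution has defect at most $p-1$;
- for $1\le k\le p-1$, the values of such solutions with defect at least $k$ form a set of Hausdorff dimension at most $p-1-k$.

Thus, among these solutions, strictly strong stationarity has no exceptions for one objective and at most countably many exceptional values for two. Linear problems already attain these bounds, so arbitrary Lipschitz nonsmoothness costs nothing generically. Theorem 2 removes all qualifications on the $g_i$, at the price of a larger exceptional set.

Section 2 collects the tools. Section 3 contains the theorems, their proofs and examples on sharpness. Section 4 concludes.

## 2. Preliminaries

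Throughout, $X$ is a separable real Banach space and $B(x,t)$ is a closed ball. Inequalities between vectors are componentwise, and $y<y'$ means strict inequality in every component. We write $s_+=\max\{s,0\}$, $\mathbf 1$ for a vector of ones, and $\mathbf 1_K$ for the indicator vector of $K\subseteq I$.

The $s$-dimensional Hausdorff outer measure is $\mathcal H^s$, so $\mathcal H^0$ counts points. A set is *$\sigma$-finite for $\mathcal H^s$* if it is a countable union of sets of finite $\mathcal H^s$ measure. "Almost every" and "measurable" refer to Lebesgue measure. The Clarke subdifferential is denoted by $\partial$.

**Lemma 1** ([18], Sections 2.1–2.3)**.** *Let $\psi,\chi:X\to\mathbb R$ and $F:X\to\mathbb R^q$ be locally Lipschitz.*

(i) *The sets $\partial\psi(x)$ are nonempty, convex, weak$^*$ compact and locally bounded. If $x_\nu\to x$ and $\xi_\nu\in\partial\psi(x_\nu)$ converges weak$^*$ to $\xi$, then $\xi\in\partial\psi(x)$.*

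(ii) *We have $\partial(a\psi)=a\,\partial\psi$ for $a\in\mathbb R$ and $\partial(\psi+\chi)\subseteq\partial\psi+\partial\chi$. At a local minimizer $x$ of $\psi$, $0\in\partial\psi(x)$.*

(iii) *If $\Theta$ is $C^1$ near $F(x)$ and $\alpha=\nabla\Theta(F(x))$, then $\partial(\Theta\circ F)(x)\subseteq\sum_l\alpha_l\,\partial F_l(x)$.*

Bounded sequences in $X^*$ have weak$^*$ convergent subsequences. Hence (i) gives

$$
x_\nu\to\bar x,\quad \alpha^\nu\to\alpha,\quad \operatorname{dist}\Big(0,\sum_l\alpha_l^\nu\partial F_l(x_\nu)\Big)\to0
\quad\Longrightarrow\quad 0\in\sum_l\alpha_l\,\partial F_l(\bar x).\tag{1}
$$

**Lemma 2** ([20])**.** *Let $\psi$ be continuous and bounded below on a closed set $C\subseteq X$. Let $a,t>0$, and let $x\in C$ satisfy $\psi(x)\le\inf_C\psi+a$. Then some $y\in C\cap B(x,t)$ minimizes $\psi+(a/t)\|\cdot-y\|$ on $C$.*

Part (i) of the next lemma is a special case of the Haussler–Long generalization of Sauer's lemma [21]. We include the usual induction.

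**Lemma 3.**

(i) *Let $Y\subseteq\{1,\dots,M\}^q$ and let $s\ge0$ be an integer. Suppose that, for all $y,y'\in Y$, at most $s$ indices satisfy $y_i'>y_i$. Then*
$$|Y|\le\sum_{l=0}^s\binom ql(M-1)^l\le 2^qM^s.$$

(ii) *Let $P\subseteq[-R,R]^q$ be measurable, $0<\eta\le R$ and $k\in\{1,\dots,q\}$. Suppose that, for all $y,y'\in P$, at most $q-k$ indices satisfy $y_i'-y_i\ge\eta$. Then*
$$\operatorname{vol}P\le2^q(3R)^{q-k}\eta^k.$$

(iii) *If $U+\mathbb R^q_+\subseteq U$, then the boundary of $U$ has measure zero. Consequently, every nonincreasing function $\mathbb R^q\to[-\infty,\infty]$ is measurable.*

**Proof.** (i) We use induction on $q$, the case $q=0$ being trivial. Let $Y'$ be the projection of $Y$ onto the first $q-1$ coordinates. For $1\le t<M$, let $Y_t$ consist of those $u$ for which $(u,t)\in Y$ and $(u,t')\in Y$ for some $t'>t$. Then $|Y|=|Y'|+\sum_t|Y_t|$.

The set $Y'$ satisfies the hypothesis with $s$. For $u,u'\in Y_t$, compare $(u,t)$ with a point $(u',t')\in Y$ that has $t'>t$. This shows that $Y_t$ satisfies the hypothesis with $s-1$, and that it is empty if $s=0$. Pascal's identity completes the induction.

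(ii) For $\theta\in[0,\eta)^q$, the set $P\cap(\theta+\eta\mathbb Z^q)$ lies in a grid with at most $3R/\eta$ points on each axis. By (i), it has at most $2^q(3R/\eta)^{q-k}$ elements. Integrating over $\theta$ gives the bound.

(iii) If $y\in\operatorname{cl}U$ and $y<y'$, then $y'\in\operatorname{int}U$. So (ii) applies, with $k=1$ and arbitrarily small $\eta$, to the part of the boundary in $[-R,R]^q$. The sublevel sets of a nonincreasing function are sets of this type. □

## 3. Main Results

It is convenient to allow infinite bounds. For $b\in[-\infty,\infty]^m$, put

$$
S(b):=\{x\in X\mid \text{for each } i,\ h_i(x)=0\ \text{ or }\ [\,h_i(x)>0\text{ and }g_i(x)\le b_i\,]\}.
$$

For finite $b$ this is the feasible set of MMPVC$(b)$, and $S(b)\subseteq S(b')$ whenever $b\le b'$. For $E\subseteq I$, let $b^E$ be obtained from $b$ by replacing the coordinates in $E$ with $-\infty$. This forces $h_i=0$ for $i\in E$.

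Let $b\in\mathbb R^m$ and $\bar x\in S(b)$. As in [2,6], we split $I$ into $I_{+0},I_{+-},I_{0+},I_{00},I_{0-}$. The first subscript is the sign of $h_i(\bar x)$ and the second is the sign of $g_i(\bar x)-b_i$. Put $I_0=I_{0+}\cup I_{00}\cup I_{0-}$. The indices in $I_{00}$ are called *biactive*.

**Definition 1** (cf. [6])**.** *A point $\bar x\in S(b)$ is a local Borwein proper efficient solution if, for some neighborhood $U$ of $\bar x$,*

$$
\operatorname{cl}\operatorname{cone}\big(f(S(b)\cap U)-f(\bar x)\big)\cap(-\mathbb R^p_+)=\{0\}.\tag{2}
$$

*The set of these points is $\Xi_B(b)$. The word "local" is omitted if one can take $U=X$.*

For $p=1$, $\Xi_B(b)$ is the set of local minimizers.

For $E\subseteq I_{00}$, consider the system

$$
0\in\sum_{j=1}^p\lambda_j\partial f_j(\bar x)+\sum_{i\in I}\big(\zeta_i^g\partial g_i(\bar x)-\zeta_i^h\partial h_i(\bar x)\big),\tag{3}
$$

$$
\zeta_i^g\ge0\ \ (i\in I_{+0}),\qquad \zeta_i^g=0\ \ (i\notin I_{+0}),\tag{4}
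$$

$$
\zeta_i^h=0\ \ (i\notin I_0),\qquad \zeta_i^h\ge0\ \ \big(i\in I_{0-}\cup(I_{00}\setminus E)\big),\tag{5}
$$

$$
\lambda>0,\qquad \lambda_1+\dots+\lambda_p=1.\tag{6}
$$

**Definition 2.** *The defect $\operatorname{def}(\bar x,b)$ is the least cardinality of a set $E\subseteq I_{00}$ for which (3)–(6) has a solution. It is $\infty$ if there is no such set.*

Defect zero is exactly the strictly strong stationary condition of [6]. A finite defect implies M-stationarity [3] with positive objective weights.

We use the standard dilation of the ordering cone (cf. [22]). For $n\ge1$, put

$$
A_ny:=y+\tfrac1n(y_1+\dots+y_p)\mathbf 1 .
$$

Each $A_n$ is a linear automorphism of $\mathbb R^p$, and $A_n$ tends to the identity.

**Lemma 4.** *Condition (2) holds if and only if, for some $n$, no $x\in S(b)\cap U$ satisfies $A_nf(x)<A_nf(\bar x)$.*

**Proof.** Suppose that for every $n$ some $y_n\in f(S(b)\cap U)-f(\bar x)$ has $A_ny_n<0$. Then any cluster point of $y_n/\|y_n\|$ violates (2). Conversely, the closed cone $\{y\mid\max_j(A_ny)_j\ge0\}$ meets $-\mathbb R_+^p$ only at $0$. □

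For $E\subseteq I_{00}$, define the residuals

$$
\rho_E(x):=\sum_{i\in I_{0+}\cup E}|h_i(x)|+\sum_{i\in I_{0-}\cup(I_{00}\setminus E)}(-h_i(x))_+,
$$

$$
r_E(x):=\rho_E(x)+\sum_{i\in I_{+0}}(g_i(x)-b_i)_+ .
$$

A residual $r$ *has an error bound* if $\operatorname{dist}(x,r^{-1}(0))\le\kappa\, r(x)$ for some $\kappa>0$ and all $x$ near $\bar x$.

**Definition 3.** *The point $\bar x\in S(b)$ satisfies the error bound qualification (EBQ) if $r_E$ has an error bound for every $E\subseteq I_{00}$ with $|E|\le p-1$. It satisfies $h$-EBQ if $\rho_\emptyset$ has an error bound.*

If the $h_i$ are affine, every $\rho_E$ has an error bound. This is Hoffman's theorem [23], applied in the finite-dimensional quotient of $X$ by the common kernel of their linear parts. In particular, $h$-EBQ is then automatic.

The next proposition gives two standard sources of EBQ: a Mangasarian–Fromovitz condition and convexity.

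**Proposition 1.**

(i) *Let $\bar x\in S(b)$ and $E\subseteq I_{00}$. If $(\zeta^g,\zeta^h)=0$ is the only solution of (3)–(5) with $\lambda=0$, then $r_E$ has an error bound.*

(ii) *If the $h_i$ are affine and the $g_i$ are convex, then for almost every $b$ all points of $S(b)$ satisfy EBQ.*

**Proof.** (i) Let $F$ have the components $g_i-b_i$ for $i\in I_{+0}$ and $-h_i$ for $i\in I_0$. Let $C$ be the cone of nonpositive vectors that vanish on $I_{0+}\cup E$. The function $d(x)=\operatorname{dist}(F(x),C)$, with Euclidean distance, has the same zeros as $r_E$ and satisfies $d\le r_E$.

If the error bound fails, there are $x_\nu\to\bar x$ with
$$0<\nu\, d(x_\nu)<\operatorname{dist}(x_\nu,r_E^{-1}(0))\le\|x_\nu-\bar x\|.$$
By Lemma 2, some $y_\nu\in B(x_\nu,\nu d(x_\nu))$ minimizes $d+\nu^{-1}\|\cdot-y_\nu\|$. Then $y_\nu\to\bar x$ and $d(y_\nu)>0$. Outside $C$, the distance to $C$ is $C^1$, and its gradient is a unit vector in the polar cone of $C$. Lemma 1 and (1) therefore give a unit vector $\alpha$ in this polar cone with $0\in\sum_l\alpha_l\partial F_l(\bar x)$. This is a nonzero solution of (3)–(5) with $\lambda=0$.

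(ii) Let $T\subseteq I$, and let $P$ be defined by some of the conditions $h_i=0$ and $h_i\ge0$. There are finitely many such pairs. By Lemma 3(iii), each set
$$U_{P,T}=\{b\in\mathbb R^m\mid \text{some } x\in P \text{ has } g_i(x)\le b_i \text{ for all } i\in T\}$$
has a null boundary. Take $b$ outside all these boundaries.

Given $\bar x\in S(b)$ and $E\subseteq I_{00}$, put $P=\rho_E^{-1}(0)$ and $T=I_{+0}$. Then $b$ lies in $U_{P,T}$, hence in its interior. So there are $x_0\in P$ and $\sigma>0$ with $g_i(x_0)\le b_i-\sigma$ for $i\in T$.

For $x$ near $\bar x$, Hoffman's theorem gives $x'\in P$ with $\|x-x'\|=O(\rho_E(x))$. Thus $s:=\sum_{i\in T}(g_i(x')-b_i)_+=O(r_E(x))$. By convexity, $r_E$ vanishes at $x'+\frac{s}{s+\sigma}(x_0-x')$, and this point is within $O(r_E(x))$ of $x$. □

The following lemma produces multipliers from approximate minimality along a single sequence of scales. The smoothing in its proof ensures that each $h_i$ receives one multiplier, even where its sign is free.

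**Lemma 5.** *Let $\bar x\in S(b)$, $E\subseteq I_{00}$, $\kappa>0$ and $\varphi=A_nf$. Put*
$$\psi(x)=\max_j\big(\varphi_j(x)-\varphi_j(\bar x)\big).$$
*Suppose there are positive sequences $t_\nu\to0$ and $\eta_\nu\to0$ such that $\psi+\kappa r_E\ge-\eta_\nu t_\nu$ on $B(\bar x,t_\nu)$. Then (3)–(6) has a solution for this $E$.*

**Proof.** Let $F$ have the components $\varphi_j-\varphi_j(\bar x)$, then $g_i-b_i$ for $i\in I_{+0}$, and then $-h_i$ for $i\in I_0$. We have
$$\psi+\kappa r_E=\max_{\alpha\in Q}\langle\alpha,F(\cdot)\rangle,$$
where $Q$ is the product of the unit simplex of $\mathbb R^p$ with intervals. The interval is $[-\kappa,\kappa]$ for $i\in I_{0+}\cup E$ and $[0,\kappa]$ for the other constraint components.

Choose $\tau_\nu>0$ with $\tau_\nu\|\alpha\|_2^2\le\eta_\nu t_\nu$ on $Q$, and set
$$\Theta_\nu(y)=\max_{\alpha\in Q}\big(\langle\alpha,y\rangle-\tau_\nu\|\alpha\|_2^2\big).$$
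This function is $C^1$. Its gradient is the unique maximizer and so lies in $Q$. Moreover, $\Theta_\nu(F(\bar x))\le0$, and $\Theta_\nu\circ F\ge-2\eta_\nu t_\nu$ on $B(\bar x,t_\nu)$.

By Lemma 2, some $x_\nu\in B(\bar x,t_\nu/2)$ is a local minimizer of $\Theta_\nu\circ F+4\eta_\nu\|\cdot-x_\nu\|$. Lemma 1 and (1) give $\alpha=(\mu,\zeta^g,\zeta^h)\in Q$ with $0\in\sum_l\alpha_l\partial F_l(\bar x)$. The sum rule and the convexity of the subdifferentials give
$$\sum_j\mu_j\partial\varphi_j(\bar x)\subseteq\sum_j(\mu_j+1/n)\,\partial f_j(\bar x).$$
Set the remaining multipliers to zero and divide by $1+p/n$. □

We now turn to the central estimate, which does not involve subdifferentials. Fix $n$ and write $\varphi=A_nf$.

**Definition 4.** *Let $\bar x\in S(b)$ and $E\subseteq I_{00}$. We say that $\bar x$ admits $E$-descent if there is an integer $N\ge1$ such that, for every $t\in(0,1/N]$, some $x_t\in B(\bar x,t)$ satisfies*
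$$r_E(x_t)=0,\qquad \varphi(x_t)\le\varphi(\bar x)-(t/N)\mathbf 1 .$$
*For $k\ge1$, let $D_k(b)$ be the set of $\bar x\in S(b)$ such that*

- *no $x\in S(b)$ near $\bar x$ has $\varphi(x)<\varphi(\bar x)$, and*
- *$\bar x$ admits $E$-descent for every $E\subseteq I_{00}$ with $|E|<k$.*

The points $x_t$ need not be feasible: they may violate the product constraints with indices in $I_{00}\setminus E$.

Since $X$ is separable, its topology has a countable base $\mathcal B$ of open balls on each of which all data are Lipschitz. For $B\in\mathcal B$, $b\in[-\infty,\infty]^m$ and $c\in\mathbb R^p$, put

$$
v_B(b,c):=\inf\Big\{\max_j\big(\varphi_j(x)-c_j\big)\ \Big|\ x\in S(b)\cap B\Big\}\in(-\infty,\infty].
$$

This function is nonincreasing in $(b,c)$, and

$$
v_B(b,c+s\mathbf 1)=v_B(b,c)-s\qquad(s\in\mathbb R).\tag{7}
$$

In particular, it is $1$-Lipschitz in $c$ for the maximum norm when $S(b)\cap B\ne\emptyset$.

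**Proposition 2.** *For almost every $b\in\mathbb R^m$, the set $D_p(b)$ is empty, and $\varphi(D_k(b))$ is $\sigma$-finite for $\mathcal H^{p-1-k}$ for each $1\le k\le p-1$.*

**Proof.** Fix $k\in\{1,\dots,p\}$.

*Step 1: reduction to countably many cases.* Let $\bar x\in D_k(b)$, $c=\varphi(\bar x)$ and $K=I_{00}$. Choose $B\in\mathcal B$ containing $\bar x$ such that no point of $S(b)\cap B$ has $\varphi(x)<c$. Write $v=v_B$. Since $\bar x\in S(b^K)$,

$$
v(b,c)\ge0,\qquad v(b^K,c)\le0.\tag{8}
$$

Let $N$ exceed the Lipschitz constants of the $g_i$ on $B$. If $t$ is small, $x\in B(\bar x,t)$ and $r_E(x)=0$, then $x\in S((b+Nt\mathbf 1_K)^E)$. Indeed, $h_i(x)=0$ on $I_{0+}\cup E$. On $K\setminus E$ we have $h_i(x)\ge0$ and $g_i(x)\le b_i+Nt$. The other constraints follow from $r_E(x)=0$ and continuity.

After enlarging the integer $N$, we therefore have $\|b\|_\infty<N$, $\|c\|_\infty<N$ and

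$$
v\big((b+Nt\mathbf 1_K)^E,c\big)\le-t/N\qquad\big(0<t\le1/N,\ E\subseteq K,\ |E|<k\big).\tag{9}
$$

Necessarily $|K|\ge k$, since otherwise the choice $E=K$ would give $v(b,c)\le v(b^K,c)<0$.

There are countably many triples $(B,K,N)$ with $|K|\ge k$. Fix one. For $b\in(-N,N)^m$, let $Y(b)$ be the set of all $c\in(-N,N)^p$ that satisfy (8) and (9). It suffices to show, for almost every $b$, that $Y(b)=\emptyset$ if $k=p$ and that $\mathcal H^{p-1-k}(Y(b))<\infty$ if $k<p$.

*Step 2: discretization of the values.* Let $\delta=1/\nu$ for an integer $\nu\ge N^2$, and put $\eta=N^2\delta\le1$. For $z\in\delta\mathbb Z^p\cap[-N,N]^p$, let $P_z$ be the set of $b\in(-N,N)^m$ such that

$$
v(b,z)\ge0,\qquad v(b^K,z)<\delta,\qquad v\big((b+\eta\mathbf 1_K)^E,z\big)<0\quad(E\subseteq K,\ |E|<k).\tag{10}
$$

By Lemma 3(iii), $P_z$ and all its coordinate slices are measurable.

Suppose $c\in Y(b)$ and $z\le c<z+\delta\mathbf 1$. Then (7), (8) and (9) with $t=N\delta$ show that $b\in P_z$. Hence $Y(b)$ is covered by
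$$n_\delta(b):=\#\{z\mid b\in P_z\}$$
cubes of side $\delta$.

*Step 3: two estimates in a slice.* Fix the coordinates of $b$ outside $K$. Let $b\in P_z$ and $b'\in P_{z'}$ belong to this slice, so that $b'\ge b^K$.

If $z'>z$, then $z'\ge z+\delta\mathbf 1$, and
$$0\le v(b',z')\le v(b^K,z)-\delta<0 .$$
This is impossible. By Lemma 3(i) with $s=p-1$, at most $2^p(3N/\delta)^{p-1}$ of the sets $P_z$ meet the slice.

Now let $z'=z$, and put $E=\{i\in K\mid b_i'-b_i<\eta\}$. Then $b'\ge(b+\eta\mathbf 1_K)^E$. If $|E|<k$, then (10) gives
$$0\le v(b',z)\le v\big((b+\eta\mathbf 1_K)^E,z\big)<0 ,$$
which is again impossible. So at most $|K|-k$ indices of $K$ satisfy $b_i'-b_i\ge\eta$. By Lemma 3(ii), the slice of each $P_z$ has $|K|$-dimensional volume at most $2^{|K|}(3N)^{|K|-k}\eta^k$.

*Step 4: integration.* Multiply the two estimates and integrate over the coordinates outside $K$. With $C$ independent of $\delta$, this gives

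$$
\int_{(-N,N)^m}n_\delta(b)\,db=\sum_z\operatorname{vol}P_z\le C\,\delta^{\,k-(p-1)} .
$$

By Fatou's lemma,
$$\liminf_{\nu\to\infty}\delta^{\,p-1-k}\,n_\delta(b)<\infty\quad\text{for almost every } b.$$
If $k<p$, the coverings of Step 2 give $\mathcal H^{p-1-k}(Y(b))<\infty$. If $k=p$, the integer $n_\delta(b)$ is $O(\delta)$ along a subsequence. It therefore vanishes for some $\delta$, and $Y(b)=\emptyset$. □

We can now prove the main theorem. Put

$$
\Sigma_k(b):=\{f(\bar x)\mid \bar x\in\Xi_B(b)\text{ satisfies EBQ and }\operatorname{def}(\bar x,b)\ge k\}.
$$

**Theorem 1.** *Let $f_j$, $g_i$ and $h_i$ be locally Lipschitz on a separable Banach space. For almost every $b\in\mathbb R^m$, the following statements hold.*

(i) *Every $\bar x\in\Xi_B(b)$ that satisfies EBQ has $\operatorname{def}(\bar x,b)\le p-1$.*

(ii) *For $1\le k\le p-1$, the set $\Sigma_k(b)$ is $\sigma$-finite for $\mathcal H^{p-1-k}$.*

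*In particular, every $\bar x\in\Xi_B(b)$ that satisfies EBQ is strictly strongly stationary unless $f(\bar x)\in\Sigma_1(b)$. This set is empty if $p=1$, at most countable if $p=2$, and of Hausdorff dimension at most $p-2$ if $p\ge2$.*

**Proof.** Take $b$ such that Proposition 2 holds for all the maps $A_nf$, $n\ge1$. Let $\bar x\in\Xi_B(b)$ satisfy EBQ. Choose $n$ by Lemma 4, and let $\varphi=A_nf$ and $\psi$ be as in Lemma 5.

Suppose that $E\subseteq I_{00}$, that $r_E$ has an error bound with constant $\kappa$, and that $\bar x$ does not admit $E$-descent. We claim that (3)–(6) is solvable for $E$.

For each $N$ there is $t_N\in(0,1/N]$ such that
$$\psi>-t_N/N\quad\text{on } B(\bar x,t_N)\cap r_E^{-1}(0).$$
Given $x\in B(\bar x,t_N/3)$, choose a zero $x'$ of $r_E$ with $\|x-x'\|\le2\operatorname{dist}(x,r_E^{-1}(0))$. Since $r_E(\bar x)=0$, we have $\|x'-\bar x\|\le3\|x-\bar x\|\le t_N$. Let $L>0$ be a Lipschitz constant of $\psi$ near $\bar x$. For large $N$,
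$$\psi(x)+2L\kappa\,r_E(x)\ge\psi(x')>-\frac3N\cdot\frac{t_N}3 .$$
Lemma 5 proves the claim.

Consequently, if $1\le k\le p$ and $\operatorname{def}(\bar x,b)\ge k$, then $\bar x$ admits $E$-descent whenever $|E|<k$. That is, $\bar x\in D_k(b)$ for this $n$. The case $k=p$ gives (i). For $k<p$, the value $f(\bar x)$ lies in $A_n^{-1}(\varphi(D_k(b)))$, which is $\sigma$-finite for $\mathcal H^{p-1-k}$. Taking the union over $n$ gives (ii). □

**Remark 1.** *Part (i) has a Fritz John form that needs no qualification. For almost every $b$, each $\bar x\in\Xi_B(b)$ fails to admit $E$-descent for some $n$ and some $E$ with $|E|\le p-1$. If $r_E$ has an error bound, the claim above solves (3)–(6) for this $E$. Otherwise, Proposition 1(i) gives a nonzero solution of (3)–(5) with $\lambda=0$ and the same $E$.*

**Remark 2.** *Let $X$ be finite-dimensional. At a point of defect zero, $\varepsilon$-PADQ holds for every $0<\varepsilon<\min_j\lambda_j$, because (3)–(6) makes the left-hand side of the inclusion in Definition 5 of [6] empty. Thus, for almost every $b$, the proper efficient solutions that satisfy EBQ but violate $\varepsilon$-PADQ for all $\varepsilon$ have their values in the thin set $\Sigma_1(b)$.*

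The first example shows that all bounds in Theorem 1 are attained simultaneously, for every $b$.

**Example 1.** Let $p\ge2$, $m=p-1$ and $x=(u,w)\in\mathbb R^m\times\mathbb R^m$. Take
$$g_i=u_i,\qquad h_i=w_i,\qquad f_i=w_i-u_i\quad(i\in I),\qquad f_p=\sum_{i\in I}(u_i-2w_i).$$
EBQ holds everywhere by Proposition 1(i). Translating $u$ only adds a constant to $f$, so we may assume $b=0$.

Put $\theta(s)=\min\{-s,-2s\}$. A feasible point has $w_i=0$ or $u_i\le0$ for each $i$, and hence $f_p\ge\sum_i\theta(f_i)$. For $y\in\mathbb R^m$, equality holds at the feasible point $x(y)$ given by $u_i=(-y_i)_+$ and $w_i=(y_i)_+$. At this point $f_i=y_i$ for $i\in I$.

Since $\theta$ is superadditive, $f(S(0))-f(x(y))$ lies in the closed cone $\{d\mid d_p\ge\sum_i\theta(d_i)\}$. This cone meets $-\mathbb R^p_+$ only at $0$, so $x(y)$ is Borwein proper efficient.

Condition (3) reads
$$\zeta_i^g=\lambda_i-\lambda_p,\qquad \zeta_i^h=\lambda_i-2\lambda_p .$$
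If $y_i>0$, then $i\in I_{+0}$, and $\lambda_i=2\lambda_p$ satisfies all conditions for this index. If $y_i\le0$, then $\zeta_i^g=0$, which forces $\zeta_i^h=-\lambda_p<0$. This sign is allowed when $y_i<0$, because then $i\in I_{0+}$. When $y_i=0$, the index is biactive. Therefore
$$\operatorname{def}(x(y),0)=\#\{i\mid y_i=0\}.$$
The defect $p-1$ occurs, and $\mathcal H^{p-1-k}(\Sigma_k(b))>0$ for all $1\le k\le p-1$ and all $b$.

The next two examples show that neither the exceptional set of bounds nor EBQ can be omitted from Theorem 1(i).

**Example 2.** Let $m$ be arbitrary. Keep the constraints of Example 1, and minimize the maximum of its $m+1$ objectives. This is a problem with $p=1$ and a convex piecewise linear objective. For $b=0$, the origin is a minimizer and satisfies EBQ. Every subgradient of the objective there is a convex combination of the $m+1$ gradients. The condition $\zeta^g=0$ forces equal coefficients, so $\zeta_i^h=-1/(m+1)$ for all $i$. The defect is $m$.

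**Example 3.** By Whitney's construction [16], there are a $C^1$ function $W:\mathbb R^2\to\mathbb R$ and a compact set $\Gamma$ such that $\nabla W=0$ on $\Gamma$ and $W(\Gamma)$ contains a nondegenerate interval. Put
$$\omega(r)=\max\{\|\nabla W(s)\|\mid\operatorname{dist}(s,\Gamma)\le r\},\qquad \Omega(r)=\int_0^r(\omega(\tau)+\tau)\,d\tau .$$
Then $\Omega$ is strictly increasing and $C^1$, with $\Omega'(0)=0$. Also, $|W(s)-W(z)|\le\Omega(\|s-z\|)$ for $z\in\Gamma$. On $\mathbb R^2\times\mathbb R$, take $m=1$ and
$$h_1\equiv1,\qquad g_1(s,t)=W(s)+\Omega(4|t|),\qquad f(s,t)=(s_1-t,\ s_2-t,\ -s_1-s_2-t).$$

Let $z\in\Gamma$ and $b=W(z)$. Every feasible point satisfies $4|t|\le\|s-z\|$. The map $f$ is a linear isomorphism, and $f(\sigma,t)\le0$ implies $\|\sigma\|\le3t$. So the image under $f$ of the closed cone $\{4|t|\le\|\sigma\|\}$ meets $-\mathbb R^3_+$ only at $0$. Hence $(z,0)$ is Borwein proper efficient.

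However, $\nabla g_1(z,0)=0$, while the last component of $\sum_j\lambda_j\nabla f_j$ is $-1$. Thus a solution of infinite defect exists for every $b$ in an interval, although $h$-EBQ holds.

Without any qualification on the $g_i$, the failure is nevertheless confined to a null set of values. The proof combines the removal of biactive constraints with Clarke's argument for generic calmness ([18], Section 6.4).

**Theorem 2.** *Let $f_j$, $g_i$ and $h_i$ be locally Lipschitz on a separable Banach space. For almost every $b\in\mathbb R^m$, the following statements hold.*

(i) *There is a set $Z(b)\subseteq\mathbb R^p$ with $\mathcal H^{p-1}(Z(b))=0$ such that every $\bar x\in\Xi_B(b)$ satisfying $h$-EBQ and $f(\bar x)\notin Z(b)$ is strictly strongly stationary. If $p=1$, then $Z(b)$ is empty.*

(ii) *Suppose that $f(S(b))$ is compact and that all feasible points satisfy $h$-EBQ. Then every Pareto efficient value is a limit of values of strictly strongly stationary Borwein proper efficient solutions.*

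**Proof.** Fix $n$ and $\varphi=A_nf$. For $B\in\mathcal B$ and $K\subseteq I$, let $w_{B,K}(b,c)$ be $v_B(b,c)$ with $b_i$ replaced by $+\infty$ for $i\in K$. Call $(b,c)\in\mathbb R^m\times\mathbb R^p$ *regular* if the following hold for all $B$ and $K$:

(a) if $v_B(b,c)=v_B(b^K,c)$, then $v_B(b+t\mathbf 1_K,c)=v_B(b,c)$ for some $t>0$;

(b) if $w_{B,K}(b,c)<\infty$, then for some $\kappa>0$ we have $w_{B,K}(b+t\mathbf 1,c)\ge w_{B,K}(b,c)-\kappa t$ for all $t\in[0,1]$.

*Step 1: almost every pair is regular.* By monotonicity, both conditions can be tested with rational $t$ and integer $\kappa$. By Lemma 3(iii), the sets on which they fail are measurable.

Condition (a) is trivial for $K=\emptyset$. Let $K\ne\emptyset$, and suppose that (a) fails at both $(b,c)$ and $(b+t\mathbf 1_K,c)$, where $t>0$. Then $v_B$ equals $v_B(b^K,c)$ at both points, so (a) holds at the first, a contradiction. Hence (a) fails at no more than one point on each line with direction $(\mathbf 1_K,0)$.

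On each line with direction $(\mathbf 1,0)$, the function $w_{B,K}$ is nonincreasing. It is therefore differentiable at almost every point where it is finite, and (b) holds at those points.

By Fubini's theorem, for almost every $b$ and every $n$, the set $Z_n$ of those $c$ for which $(b,c)$ is not regular has measure zero. Fix such a $b$.

*Step 2: regular pairs give multipliers.* Let $(b,c)$ be regular. Let $\bar x$ satisfy $h$-EBQ and be a local minimizer of $\psi_c:=\max_j(\varphi_j-c_j)$ on $S(b)$. We show that $\operatorname{def}(\bar x,b)=0$.

Put $K=I_{00}$, and choose $B\in\mathcal B$ containing $\bar x$ with $v_B(b,c)=\psi_c(\bar x)$. Since $\bar x\in S(b^K)$, condition (a) applies. So $\bar x$ minimizes $\psi_c$ on $S(b+t\mathbf 1_K)\cap B$ for some $t>0$.

Choose $B'\in\mathcal B$ with $\bar x\in B'\subseteq B$ on which $g_i<b_i+t$ for all $i\in K$. Then $w_{B',K}(b,c)=\psi_c(\bar x)$.

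Put $s(x)=\sum_{i\in I_{+0}}(g_i(x)-b_i)_+$. Every $x$ near $\bar x$ with $\rho_\emptyset(x)=0$ is admissible in the infimum defining $w_{B',K}(b+s(x)\mathbf 1,c)$. With $\psi$ as in Lemma 5, condition (b) gives, for these $x$,
$$\psi(x)+\kappa s(x)\ge\psi_c(x)-\psi_c(\bar x)+\kappa s(x)\ge0 .$$
The function $\psi+\kappa s$ is locally Lipschitz and $\rho_\emptyset$ has an error bound. Comparing $x$ with a nearby zero of $\rho_\emptyset$, as in the proof of Theorem 1, we get $\psi+\kappa'r_\emptyset\ge0$ near $\bar x$ for some $\kappa'>0$. Now apply Lemma 5 with $E=\emptyset$.

*Step 3: proof of (i).* By (7), $Z_n$ is invariant under translation along $\mathbf 1$. So its intersection with the hyperplane $\mathbf 1^\perp$ is $\mathcal H^{p-1}$-null.

If $S(b)\cap B\neq\emptyset$, the set $G_{n,B}=\{c\mid v_B(b,c)=0\}$ is the image of $\mathbf 1^\perp$ under the Lipschitz map $u\mapsto u+v_B(b,u)\mathbf 1$. Otherwise it is empty. Hence $\mathcal H^{p-1}(Z_n\cap G_{n,B})=0$. Put
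$$Z(b)=\bigcup_{n,B}A_n^{-1}(Z_n\cap G_{n,B}).$$

Let $\bar x\in\Xi_B(b)$ satisfy $h$-EBQ. By Lemma 4, there are $n$ and $B\ni\bar x$ such that $\bar x$ minimizes $\psi_c$ on $S(b)\cap B$ for $c=A_nf(\bar x)$. In particular, $c\in G_{n,B}$. If $f(\bar x)\notin Z(b)$, then $(b,c)$ is regular and Step 2 applies.

*Step 4: proof of (ii).* Let $y^*$ be an efficient point of $f(S(b))$. Choose $c_n\notin Z_n$ with $\|c_n-A_ny^*\|_\infty\le1/n$. By compactness, some $x_n$ minimizes $\max_j(A_nf-c_n)_j$ on $S(b)$. This point is Borwein proper efficient by Lemma 4 and strictly strongly stationary by Step 2.

Comparison with $y^*$ gives $A_n(f(x_n)-y^*)\le(2/n)\mathbf 1$. Every cluster point $y$ of $f(x_n)$ thus lies in $f(S(b))$ and satisfies $y\le y^*$. Efficiency gives $y=y^*$, so $f(x_n)\to y^*$. □

For convex data, Theorem 1 gives a generic converse to the sufficient condition in Theorem 2(i) of [6], with no qualification left to check.

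**Corollary 1.** *Let the $f_j$ and $g_i$ be continuous and convex, and let the $h_i$ be continuous and affine. For almost every $b$, a feasible point $\bar x$ with $f(\bar x)\notin\Sigma_1(b)$ is a local Borwein proper efficient solution if and only if it is strictly strongly stationary. Here $\Sigma_1(b)$ is empty if $p=1$ and $\sigma$-finite for $\mathcal H^{p-2}$ if $p\ge2$.*

**Proof.** Necessity follows from Proposition 1(ii) and Theorem 1. Conversely, suppose that (3)–(6) holds with $E=\emptyset$. Then $\bar x$ minimizes the convex function
$$\langle\lambda,f\rangle+\sum_i\big(\zeta_i^g(g_i-b_i)-\zeta_i^hh_i\big).$$
A feasible $x$ near $\bar x$ has $g_i(x)\le b_i$ on $I_{+0}$, $h_i(x)=0$ on $I_{0+}$, and $h_i(x)\ge0$ for all $i$. Hence $\langle\lambda,f(x)-f(\bar x)\rangle\ge0$. Since $\lambda>0$, this implies (2). □

## 4. Conclusions

For a fixed vector of bounds, a single nonsmooth objective can violate every biactive sign condition. For almost every vector of bounds, and under EBQ, the worst case for Lipschitz data is the same as for linear data. At most $p-1$ signs fail at any local Borwein proper efficient solution, and each unavoidable failure lowers the bound on the dimension of the corresponding values by one. These bounds depend neither on the number of constraints nor on the dimension of $X$.

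The proof uses the fact that the feasible set grows with $b$. Perturbed complementarity constraints have no such monotonicity, and we do not know whether the same dimension bounds hold for them with Lipschitz data.

## Abbreviations

| | |
|---|---|
| MMPVC | Multiobjective mathematical program with vanishing constraints |
| PADQ | Proper Abadie data qualification |
| EBQ | Error bound qualification |
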